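# Streaming Set Cover Contributions in log\* Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming Set Cover algorithm assigns each element to a set containing it, and the *contribution* of a set is the number of elements it receives. Barlow, Konrad and Nandasena observed experimentally that extra passes bring the contributions of the Emek-Rosén algorithm closer to those of a Greedy-like algorithm.

In this paper, we determine how many passes it takes to match Greedy when contributions are measured by their entropy, the objective of Minimum Entropy Set Cover. For $n$ elements and sets of size at most $\Delta$, we give a deterministic $p$-pass semi-streaming algorithm with additive error $\log^{(p+1)}\Delta+O(1)$, where $\log^{(j)}$ is the $j$-fold logarithm. For $(2\log n)^3\le\Delta\le n$, we prove that this is optimal up to the $O(1)$ term, even for randomised algorithms. In this range, $\log^*\Delta\pm O_\varepsilon(1)$ passes are necessary and sufficient to come within $\varepsilon$ of the guarantee of Greedy. Threshold algorithms give such a guarantee only after order $\log\Delta$ passes.

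For a fixed number of passes, we also determine, up to polylogarithmic factors in $n$, the best approximation factor for each fixed power mean of the contributions between cover size and entropy.

## 1 Introduction

Given $m$ sets that cover a universe $\mathcal U$ of size $n$, a *cover certificate* $\chi$ assigns to each element a set containing it. Let $c_\chi(x)$ be the contribution of the set assigned to $x$. Set Cover asks for a certificate that uses the fewest sets, or equivalently, one that maximises the harmonic mean of $c_\chi$. Maximising the geometric mean instead is the Minimum Entropy Set Cover problem, which Halperin and Karp [9] introduced for maximum-likelihood haplotype reconstruction. Cardinal, Fiorini and Joret [3] show that Greedy is within $\log e$ bits of the minimum entropy, and that achieving $\log e-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$.

Cover size is well understood when the sets arrive in a stream. With $\widetilde O(n)$ space, the best approximation factor is $\Theta(\sqrt n)$ in one pass and $\Theta(n^{1/(p+1)})$ in any constant number $p$ of passes, by results of Emek and Rosén [7] and Chakrabarti and Wirth [5]. Assadi and Sundaresan [1] give the trade-off for larger space. In the worst case, then, a few passes leave us polynomially far from Greedy.

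Barlow, Konrad and Nandasena [2] found the gap to be small on real data. They also compared whole distributions of contributions, and observed that their multi-pass version of Emek-Rosén moves towards the distribution produced by Disk Friendly Greedy [6].

In this paper, we ask how many passes are needed, in the worst case, before a typical element receives a contribution as large as Greedy would guarantee it. We know of no earlier treatment of Minimum Entropy Set Cover in streams. The best guarantee we can read off from the literature combines the Progressive Greedy algorithm of [5] with the analysis of approximate greedy choices in [4]. It is an error of $\log e+(\log\Delta)/(p+1)$ bits, which becomes constant only after order $\log\Delta$ passes.

**Our Contributions** We show that the true trade-off is an iterated logarithm.

- One pass of Emek-Rosén has error at most $\log\log\Delta+5$ (Theorem 4.1).
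- A new extension, Banded Emek-Rosén, has error at most $\log^{(p+1)}\Delta+17$ after $p$ passes (Theorem 5.1).
- Error $\log e+\varepsilon$ is reached in $\log^*\Delta+O(\varepsilon^{-2}\log^2(1/\varepsilon))$ passes (Theorem 5.2).
- For large $n$ and $(2\log n)^3\le\Delta\le n$, no randomised $p$-pass semi-streaming algorithm has error below $\log^{(p+1)}\Delta-10$, even if it only estimates the optimum (Corollary 6.1).

In this range of $\Delta$, the optimal factor for the geometric mean is therefore $\Theta(\log\Delta)$ in one pass, $\Theta(\log\log\Delta)$ in two, and so on. Section 7 shows that the geometric mean is a boundary case. For fixed $p$, the power means between it and the harmonic mean have polynomial approximation factors, whose exponents we determine. Each power mean above it has a constant-factor approximation in one pass.

## 2 Preliminaries

**2.1 Problem Definition** All sets have size at most $\Delta$, where $2\le\Delta\le n$, and $M$ is their total size. Logarithms are to base 2, and $z^+=\max(z,0)$. We abbreviate $\log^{(j)}\Delta$ to $\lambda_j$, with the convention
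$$\lambda_0=\Delta,\qquad \lambda_{j+1}=\max(1,\log\lambda_j).$$
The least $j$ with $\lambda_j=1$ is $\log^*\Delta$.

The *parts* of a certificate $\chi$ are its nonempty preimages, so $c_\chi(x)$ is the size of the part containing $x$. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a uniformly random $x\in\mathcal U$. The entropy of $\chi$ is
$$H(\chi)=\log n-\mathbb E\log c_\chi .$$
Its minimum is $H^*$, and the *error* of $\chi$ is $H(\chi)-H^*$. Our algorithms bound a larger quantity, in which gains on some elements cannot offset losses on others.

**Definition 2.1. (Deficit)** *The deficit of $\chi$ is*
$$\operatorname{def}(\chi)=\max_\psi\ \mathbb E\,(\log c_\psi-\log c_\chi)^+,$$
*where $\psi$ ranges over all certificates.*

Clearly $H(\chi)-H^*\le\operatorname{def}(\chi)$.

**2.2 Streaming** The sets arrive with their identifiers in an arbitrary order, which is the same in each pass. A set may be repeated. A *semi-streaming* algorithm uses $O(n\operatorname{polylog}(n,m))$ bits and computes its output from its final memory. Randomised algorithms must succeed with probability $2/3$. An *estimate with error $E$* is a number in $[H^*,H^*+E]$. The entropy of a certificate with error at most $E$ is such an estimate.

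**2.3 Two Inequalities** The first is the factorial estimate used in the analysis of Greedy [3, 4].

**Lemma 2.1.** *Let $|A|\le N$ for an integer $N$. Suppose that $f:A\to\mathbb R$ is such that, for every real $z$, at most $2^z$ elements have $f\le z$. Then $\sum_{x\in A}(\log N-f(x))^+\le N\log e$.*

*Proof.* The $i$th smallest value of $f$ is at least $\log i$. The sum is therefore at most $\log(N^N/N!)\le N\log e$. ∎

**Lemma 2.2.** *Let $Y:\mathcal U\to\{0,1,2,\dots\}$, and fix a partition of $\mathcal U$. Let $\pi(x)$ be the fraction of the class of $x$ on which $Y$ equals $Y(x)$. Then, for $z\ge0$,*
$$\mathbb E\log(1/\pi)\le\log\big(e(1+\mathbb EY)\big),\qquad \Pr[\pi\le2^{-z}]\le(2+\mathbb EY)\,2^{-z/2}.$$

*Proof.* The expectation is a conditional entropy of $Y$, so it is at most $H(Y)$. For a given mean, the geometric distribution maximises entropy, which gives the first bound.

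For the second, $\Pr[Y\ge2^{z/2}]\le 2^{-z/2}\,\mathbb EY$. There are at most $2\cdot2^{z/2}$ smaller values of $Y$. Within any class, each of them contributes a fraction at most $2^{-z}$ to the event $\pi\le2^{-z}$. ∎

## 3 Greedy-Like Algorithms

Suppose that an algorithm always selects a set whose number of uncovered elements is within a factor $\alpha$ of the maximum, and assigns those elements to it. If $A$ is a subset of an input set, the first element of $A$ to be covered receives contribution at least $|A|/\alpha$. Lemma 2.1 therefore applies to $f=\log(\alpha c_\chi)$ on each part of any certificate $\psi$, and
$$\operatorname{def}(\chi)\le\log e+\log\alpha.$$
This is the argument of [4]. Greedy has $\alpha=1$. Progressive Greedy with $p$ passes and the thresholds of [2] has $\alpha=\Delta^{1/(p+1)}$, which gives the bound quoted in the introduction.

## 4 Emek-Rosén Algorithm

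We use the unweighted form of the algorithm [2, 7], run on a subuniverse $V\subseteq\mathcal U$. Each element holds an identifier $\operatorname{eid}(x)$ and an integer $\operatorname{eff}(x)$.

A nonempty set $T$ has *level* $\operatorname{lev}(T)=\lceil\log|T|\rceil$. It is *effective* if $\operatorname{eff}(x)<\operatorname{lev}(T)$ for all $x\in T$. When $S$ arrives, the algorithm finds the largest effective $T\subseteq S\cap V$, if there is one. Every $x\in T$ then receives $\operatorname{eid}(x)=\operatorname{id}(S)$ and $\operatorname{eff}(x)=\operatorname{lev}(T)$.

We allow two initialisations. A *cold start* sets $\operatorname{eff}=-1$, as in the original algorithm. A *warm start* takes a certificate $\chi$ for which $V$ is a union of parts, and sets $\operatorname{eid}=\chi$ and $\operatorname{eff}=\lceil\log c_\chi\rceil$. In both cases, $\ell(x)$ denotes the value of $\operatorname{eff}(x)$ at the end of the pass.

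**4.1 Approximation Guarantee** The following two properties are essentially due to Emek and Rosén [7]. We include the proof to cover warm starts.

**Lemma 4.1.** *For every integer $r$:*

1. *each input set has at most $2^r$ elements of $V$ with $\ell\le r$;*
2. *the elements with $\ell=r$ hold at most $2^{1-r}\,|\{x\in V:\ell(x)\ge r\}|$ distinct identifiers.*

*Proof.* A union of effective sets is effective, so the chosen $T$ contains every effective subset of $S\cap V$. Let $A$ be the elements of $S\cap V$ with $\operatorname{eff}\le r$ just after $S$ is processed. If $|A|>2^r$, then $A$ was effective when $S$ arrived. Its elements would then have received a level of at least $r+1$, a contradiction. Since $\operatorname{eff}$ never decreases, (1) follows.

For (2), count the parts of a warm start as assignments. Each assignment of level $r$ involves more than $2^{r-1}$ elements, all of which finish with $\ell\ge r$. No element receives level $r$ twice. ∎

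An element's contribution can be far below $2^{\ell}$, because other elements of its part may later be reassigned. The next lemma bounds this loss in terms of the distribution of $\ell$.

**Lemma 4.2.** *Let $c(x)$ be at least the number of elements of $V$ that finish with the same identifier as $x$. Let $\pi(x)$ be the fraction of $V$ with the same value of $\ell$ as $x$. Then $\xi=\pi2^{\ell}/c$ has average at most 2 on $V$, and*
$$(\ell-\log c)^+\le\log(1/\pi)+\log(1+\xi).$$

*Proof.* The sum of $1/c$ over the elements with $\ell=r$ is at most their number of identifiers, which is at most $2^{1-r}|V|$. If these elements form a fraction $\pi_r$ of $V$, they contribute at most $2\pi_r$ to the average of $\xi$. The displayed inequality follows from $\ell-\log c=\log(1/\pi)+\log\xi$. ∎

**Theorem 4.1.** *The Emek-Rosén certificate has deficit at most $\log\log\Delta+5$.*

*Proof.* Let $\chi$ be the output. Applying Lemmas 4.1(1) and 2.1 to each part of a certificate $\psi$ gives $\mathbb E(\log c_\psi-\ell)^+\le\log e$.

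The function $\ell$ takes at most $\lceil\log\Delta\rceil+1\le3\log\Delta$ values, so $\mathbb E\log(1/\pi)\le\log(3\log\Delta)$. By Lemma 4.2 and Jensen's inequality,
$$\mathbb E(\ell-\log c_\chi)^+\le\log(3\log\Delta)+\log3.$$
The theorem follows since $\log(9e)<5$. ∎

## 5 Banded Emek-Rosén

The only unbounded loss in Theorem 4.1 is the entropy of $\ell$. We reduce it by dividing the universe into *bands* of elements with similar contributions, and treating each band separately. Algorithm 1 does this with bands that become narrower from pass to pass. Unlike the multi-pass algorithm of [2], it keeps every element active throughout.

```
Algorithm 1: Banded Emek-Rosén
  input : a set stream and a pass count p
  output: a cover certificate
 1 make one cold-start Emek-Rosén pass on U
 2 for j ← 2 to p do
 3     D ← ⌈λ_j⌉ + 17
 4     foreach x ∈ U do
 5         c(x) ← |{x' : eid(x') = eid(x)}|
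 6         eff(x) ← ⌈log c(x)⌉;  band(x) ← ⌊(log c(x)) / D⌋
 7     foreach set S in the stream do
 8         foreach band V that meets S do
 9             T ← the largest effective subset of S ∩ V, if any
10             foreach x ∈ T do eid(x) ← id(S); eff(x) ← lev(T)
11 return eid
```

We call lines 4–10 a *banded pass of width $D$*. Each band is a union of parts of the current certificate, so this is a warm-start pass on every band. The algorithm uses $O(n\log(mn))$ bits. With the linear-time routine of [2] for effective subsets, each pass takes $O(M+n\log n)$ time.

**5.1 Approximation Guarantee** Banding could go wrong in two ways. Levels might spread out again within a band, or the bands might cut the parts of a good certificate into many pieces. A small deficit rules out both.

**Lemma 5.1.** *Let $D\ge1$ be an integer and suppose that $\operatorname{def}(\chi)\le D$. A banded pass of width $D$ turns $\chi$ into a certificate $\chi'$ with*
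$$\operatorname{def}(\chi')\le\log D+12.$$
*If $D=18$, then moreover $\Pr[\log c_\psi-\log c_{\chi'}>z]=O(2^{-z/8})$ for all certificates $\psi$ and all $z\ge0$, with an absolute constant.*

*Proof.* Fix $\psi$, and write
$$a=\log c_\chi,\qquad a'=\log c_{\chi'},\qquad g=\log c_\psi,\qquad b=\lfloor a/D\rfloor.$$
The warm start ensures that $\ell\ge a\ge bD$.

*Levels within a band.* Apply Lemma 4.2 in each band, and put $h=\mathbb E\log(1/\pi)$. Since $\mathbb E\log(1+\xi)\le\log 3$,
$$\mathbb E(\ell-a')^+\le h+2. \tag{1}$$
The output $\chi'$ is itself a certificate, so $\mathbb E(a'-a)^+\le\operatorname{def}(\chi)\le D$. The nonnegative integer $Y=\ell-bD$ therefore satisfies
$$\mathbb EY\le\mathbb E(\ell-a')+\mathbb E(a'-a)+D\le h+2D+2.$$
Lemma 2.2, applied to the partition into bands, gives $2^h\le e(h+2D+3)$. The function $2^u/(u+2D+3)$ is increasing for $u\ge0$, and at $u=\log D+5$ it is at least $32/11>e$. Hence
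$$h\le\log D+5. \tag{2}$$

*Parts cut by bands.* Let $Y'=(\lfloor g/D\rfloor-b+1)^+$. Then $Y'\le(g-a)^+/D+2$, so $\mathbb EY'\le3$.

Split each part $T$ of $\psi$ into pieces $T_i=\{x\in T:Y'(x)=i\}$, and put $\pi'=|T_i|/|T|$ on $T_i$. On $T_0$ we have $\ell\ge bD>g$. Each $T_i$ with $i\ge1$ lies in a single band, because $g$ is constant on $T$. Define $F=(\log|T_i|-\ell)^+$ on $T_i$ for $i\ge1$, and $F=0$ on $T_0$. Then
$$(g-\ell)^+\le\log(1/\pi')+F.$$
Lemmas 4.1(1) and 2.1 give $\mathbb EF\le\log e$. Lemma 2.2, applied to the parts of $\psi$, gives $\mathbb E\log(1/\pi')\le\log(4e)$. Thus $\mathbb E(g-\ell)^+<5$. Together with (1) and (2), this proves the deficit bound.

*Tail bound.* We have shown that
$$g-a'\le\log(1/\pi')+F+\log(1/\pi)+\log(1+\xi).$$
For $D=18$, both $\mathbb EY$ and $\mathbb EY'$ are bounded by absolute constants. Each of the four terms therefore exceeds $z/4$ with probability $O(2^{-z/8})$. This follows from Lemma 2.2 for $\pi$ and $\pi'$, from Lemma 4.1(1) for $F$, and from Markov's inequality for $1+\xi$. ∎

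**Theorem 5.1.** *After $p$ passes, Banded Emek-Rosén has deficit at most $\lambda_{p+1}+17$.*

*Proof.* Theorem 4.1 gives the case $p=1$. If the deficit after $p-1$ passes is at most $\lambda_p+17$, then Lemma 5.1 applies with $D=\lceil\lambda_p\rceil+17\le19\lambda_p$. The new deficit is at most $\log\lambda_p+\log19+12\le\lambda_{p+1}+17$. ∎

**5.2 Matching Greedy** Once the deficit is constant, we can run a threshold algorithm in the style of [5, 6] on all bands at once. Each band needs only a bounded number of thresholds. We place the band boundaries by the standard shifting technique [10].

**Theorem 5.2.** *For $0<\varepsilon\le1/2$, a deterministic polynomial-time semi-streaming algorithm finds a certificate of deficit at most $\log e+\varepsilon$ in $\log^*\Delta+O(\varepsilon^{-2}\log^2(1/\varepsilon))$ passes.*

*Proof.* Run Algorithm 1 for $\log^*\Delta+1$ passes. Its last pass has width 18, so its output $\chi$ satisfies the tail bound of Lemma 5.1. Put $a=\log c_\chi$. For a sufficiently large absolute constant $C$, set
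$$K=\lceil C\log(1/\varepsilon)\rceil,\qquad N=\lceil8K/\varepsilon\rceil,\qquad W=2KN,\qquad\eta=\varepsilon/2.$$

*The algorithm.* For a shift $i\in\{0,\dots,N-1\}$, the *cut points* are $2Ki+W\mathbb Z$. Call $x$ *marginal* if $a(x)\in[u-K,u+K)$ for some cut point $u$. Each element is marginal for exactly one shift. Choose a shift for which at most a $1/N$ fraction of the elements are marginal. The band of a cut point $u$ consists of the elements with $a\in[u,u+W)$.

Start with all elements unassigned, and make a pass for each $j=0,\dots,\lceil(W+K)/\eta\rceil$. Whenever a set contains at least $2^{u+W-j\eta}$ unassigned elements of the band of $u$, assign these elements to it. Elements that remain unassigned at the end are *leftover*, and take their identifiers from $\chi$. Call the result $\chi'$, and put $a'=\log c_{\chi'}$.

*Claim.* Let $A$ be a subset of an input set $S$, lying in the band of $u$, with $|A|\le2^{u+W}$. For every $z$, at most $2^{z+\eta}$ non-leftover elements of $A$ have $a'\le z$.

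Indeed, let $j$ be the first pass in which one of these elements is assigned. Then $z\ge u+W-j\eta$. If $j=0$, the bound on $|A|$ suffices. Otherwise, all of them stayed unassigned when $S$ was read in pass $j-1$, so there are fewer than $2^{u+W-(j-1)\eta}$ of them. This proves the claim.

*Exceptional elements.* Consider a part of $\chi$ in the band of $u$. Its size is in $[2^u,2^{u+W})$. The last pass leaves fewer than $2^{u-K}$ of its elements unassigned, so $\Pr[\text{leftover}]\le2^{-K}$. Its leftover elements share an identifier, so at most $2^z$ of them have $a'\le z$. Together with the claim, this gives
$$\Pr[a-a'\ge z]\le3\cdot2^{-z}.$$

Fix $\psi$ and put $g=\log c_\psi$. Combining the last bound with the tail bound for $\chi$ gives $\Pr[g-a'>z]=O(2^{-z/16})$.

Call $x$ *bad* if it is marginal or leftover, or if $g-a>K$ or $a-a'>K$ at $x$. Then $\Pr[\text{bad}]\le1/N+O(2^{-K/8})$. The bad elements contribute at most
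$$K\Pr[\text{bad}]+\mathbb E(g-a'-K)^+\le\varepsilon/8+O(K2^{-K/16})\le\varepsilon/2$$
to $\mathbb E(g-a')^+$.

*The other elements.* In a part $T$ of $\psi$, let $A$ be the elements that are not bad and have $g>a'$. They satisfy $a-K<g\le a+K$ and are not marginal. They therefore all lie in the band whose interval contains $g=\log|T|$. The claim applies to $A$, and Lemma 2.1 with $f=a'+\eta$ gives
$$\sum_{x\in A}(g(x)-a'(x))\le|T|(\log e+\eta).$$
Summing over $T$ completes the proof. ∎

## 6 Lower Bound

Following Chakrabarti and Wirth [5], we hide a smaller hard instance among many decoys. As in [1], the subuniverses are random. One hidden instance would occupy too little of the universe to affect the entropy. We therefore hide a sequence of them with growing set sizes, in stages reminiscent of Kapralov's matching lower bound [12]. Each stage only doubles the set size, so there is room for logarithmically many stages. Recursion then iterates this logarithm.

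**6.1 Hard Streams** Fix positive integers $t$, $L_1,\dots,L_p$, $w_1,\dots,w_p$ and $n_0,\dots,n_p$, with $n_k\ge L_kn_{k-1}$. To *cut* a set into blocks of size $\sigma$, order it uniformly at random and take consecutive blocks, the last of which may be shorter.

For $|V|=n_k$, an integer $\sigma\ge1$ and a bit $\beta$, define a random stream $\mathcal D_k(V,\sigma,\beta)$ as follows.

If $k=0$, cut $V$ into blocks of size $\sigma$. Output the blocks if $\beta=1$. Output the first element of each block, as a singleton, if $\beta=0$.

If $k\ge1$, put $R_1=V$ and perform the following in stages $i=1,\dots,L_k$.

1. Draw independent uniform $n_{k-1}$-subsets $X_{i,1},\dots,X_{i,t}$ of $R_i$, and a uniform index $J_i\in[t]$.
2. Put $\beta_{i,J_i}=\beta$, and draw the other bits $\beta_{i,j}$ independently and uniformly.
3. For $j=1,\dots,t$, output an independent sample of $\mathcal D_{k-1}(X_{i,j},2^{i-1}\sigma,\beta_{i,j})$.
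4. Put $R_{i+1}=R_i\setminus X_{i,J_i}$.

Finally, cut $R_{L_k+1}$ into blocks of size $w_k$ and output them. This remainder will be empty except in Section 7.

The substream with $j=J_i$ is *special*, and the others are *decoys*. The length of the stream does not depend on $\beta$ or on the random choices. Symmetry gives the following.

**Observation 6.1.** *Condition on the indices $J_i$, the sets $X_{i,J_i}$ and all choices within the special substreams. A set at a given position in a decoy of stage $i$ is then, given its size, a uniform subset of $R_i$.*

**6.2 Indistinguishability** The next proof is a form of the pass elimination technique of Guha and McGregor [8]. Algorithms here may use arbitrary transition functions, which may depend on the pass and on the position in the stream.

**Lemma 6.1.** *The probabilities that a $p$-pass algorithm with $s$ bits accepts $\mathcal D_p(V,\sigma,0)$ and $\mathcal D_p(V,\sigma,1)$ differ by at most $3pL_1\cdots L_p\sqrt{2^ps/t}$.*

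*Proof.* By averaging, it suffices to consider deterministic algorithms. Let $\delta_k(s)$ be the largest difference achievable with $k$ passes and $s$ bits on $\mathcal D_k$, over all $V$ and $\sigma$. Since $\delta_0=0$, it suffices to prove
$$\delta_k(s)\le L_k\big(\delta_{k-1}(2s)+3\sqrt{s/t}\big). \tag{3}$$

Change the special bits $\beta_{i,J_i}$ from 0 to 1, one stage at a time, and consider the change at stage $i$. Fix the earlier stages, which form a prefix $P$, and fix the sets $X_{i,j}$. For each $j$, also sample and fix the suffix $C_j$ that will follow stage $i$ if $J_i=j$. We bound the difference for every such fixing.

Let $W_j=(\beta_j,Z_j)$, for $j\in[t]$, be independent pairs consisting of a uniform bit and a substream on $X_{i,j}$ drawn with that bit. Let $J$ be uniform and independent of these pairs. The two distributions being compared are those of
$$P\,Z_1\cdots Z_t\,C_J$$
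conditioned on $\beta_J=0$ and on $\beta_J=1$. If $o\in\{0,1\}$ is the output, the difference is $2\,|\mathbb E[(-1)^{\beta_J}o]|$, where the expectation is over these random choices.

Let $\mu$ be the memory state after $Z_t$ in the first pass. It does not depend on $J$. Independence and the chain rule give
$$\sum_j I(W_j;\,W_{<j},\mu)=I(W_1,\dots,W_t;\,\mu)\le s.$$
Let $d_j$ be the total variation distance between the law of $((W_{<j},\mu),W_j)$ and the product of its two marginals. Pinsker's and Jensen's inequalities show that the average of $d_j$ is at most $\sqrt{s/(2t)}$.

Fix $J=j$, and let $\nu$ be the state after $Z_j$ in the first pass. The substreams $Z_{>j}$ are independent of $W_{\le j}$, and $\mu$ is a function of $\nu$ and $Z_{>j}$. Their law given $(W_{\le j},\mu)$ therefore depends only on $(\nu,\mu)$. We can thus generate them as $G(\nu,\mu,\omega)$ for an independent random seed $\omega$, defining $G$ arbitrarily on impossible pairs of states.

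For fixed $(W_{<j},\mu,\omega)$, define an algorithm whose only input is $Z_j$. The fixed data determine the state in which the original algorithm enters $Z_j$ in *both* of its first two passes. The new algorithm simulates these two traversals together, in one pass with $2s$ bits. It then keeps $\nu$, which supplies $Z_{>j}=G(\nu,\mu,\omega)$, and simulates the rest of the computation. In total it uses $k-1$ passes. If $k=1$, the output is already determined by $\mu$ and $C_j$, and no pass is needed.

Under the true joint law, this simulation reproduces the law of $(\beta_j,o)$. Under the product law, the fixed data are independent of $W_j$, so $2\,|\mathbb E[(-1)^{\beta_j}o]|\le\delta_{k-1}(2s)$. Changing from one law to the other alters this quantity by at most $4d_j$. Averaging over $j$ and summing over the stages proves (3). ∎

**6.3 Entropy Gap** For positive integers $B\le\sigma_*$, choose
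$$K_0=1,\qquad L_k=2^{k+2}BK_{k-1},\qquad K_k=2^{L_k}K_{k-1},\qquad n_0=\sigma_*K_p,\qquad n_k=L_kn_{k-1}.$$
The special subuniverses then partition $V$, and every set in $\mathcal D_k(V,\sigma,\beta)$ has size at most $\sigma K_k$.

Each $x\in V$ lies in exactly one chain of special substreams leading down to depth 0. Let $\sigma(x)$ be the block size at the end of this chain.

**Lemma 6.2.** *Let $\sigma\ge B$, and let $m'$ be the length of $\mathcal D_k(V,\sigma,0)$. There are weights $y:V\to(0,B/\sigma]$, determined by the special subuniverses at all depths, with the following properties.*

1. *The average of $\log(y(x)\sigma(x))$ over $V$ is at least $\log B-(1-2^{-k})\log e$.*
2. *With probability at least $1-m'e^{-\sigma/(6B)}$, every set in the stream has total weight at most 1.*

*Proof.* We use induction on $k$.

*Base case.* For $k=0$, take $y=B/\sigma$. All sets are singletons.

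*Induction step.* Write $L=L_k$ and $Q=4BK_{k-1}=2^{-k}L$. Let $y_i$ be the weights for the special substream of stage $i$. On $X_{i,J_i}$, define
$$y=\theta_iy_i,\qquad\text{where}\quad\theta_i=\min\{1,(L-i+1)/Q\}.$$
The average of $\log(1/\theta_i)$ over the stages is
$$\frac1L\sum_{j=1}^Q\log(Q/j)\le2^{-k}\log e,$$
which gives (1).

Since $\theta_i\le1$, the induction hypothesis handles the sets in special substreams. A decoy set of stage $i$ has size at most $2^{i-1}\sigma K_{k-1}$. The $\theta_i$ are nonincreasing, so the average weight on $R_i$ is at most
$$\frac1{L-i+1}\sum_{j\ge i}\frac{\theta_jB}{2^{j-1}\sigma}\le\frac{2B}{Q\,2^{i-1}\sigma}.$$
By Observation 6.1, the decoy set has expected weight at most $1/2$. Individual weights are at most $B/\sigma$. The Chernoff bound, which also holds for sampling without replacement [11], shows that its weight exceeds 1 with probability at most $e^{-\sigma/(6B)}$. A union bound gives (2). ∎

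**Theorem 6.1.** *Let $1\le s\le2^{\Delta^{1/3}}$. No randomised $p$-pass algorithm with $s$ bits estimates $H^*$ with error less than $\lambda_{p+1}-10$ on all instances with $n$ elements and at most $2n(s\Delta)^p$ sets of size at most $\Delta$.*

*Proof.* We may assume that $\lambda_p>2^{10}$, and hence that $\Delta>2^{1024}$. Set
$$B=\lfloor\lambda_p/128\rfloor,\qquad\sigma_*=\lfloor\sqrt\Delta\rfloor,\qquad t=s\Delta.$$

*Sizes.* We have $16L_1=128B\le\lambda_p$ and $L_{k+1}=2L_k2^{L_k}$. Thus $16L_{k+1}\le2^{16L_k}$, and induction gives $16L_p\le\log\Delta$. Consequently,
$$8^p\le L_1\cdots L_p\le K_p\le2^{2L_p}\le\Delta^{1/8},\qquad n_p\le\Delta^{3/4}.$$
The stream $\mathcal D_p(V,\sigma_*,\beta)$ has at most $n_pt^p$ sets.

*The instance.* Take $\lfloor n/n_p\rfloor$ disjoint copies of $V$ in $\mathcal U$. Replace each set of the stream by its copies, listed consecutively, and prepend all $n$ singletons. This gives at most $2nt^p$ sets, each of size at most $\Delta$. The copies occupy a fraction $f\ge1-\Delta^{-1/4}$ of $\mathcal U$.

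Let $\Gamma$ be the average of $\log\sigma(x)$ over $V$. This number does not depend on the random choices.

*The case $\beta=1$.* Every block size divides $n_0$, so the blocks at the ends of the special chains give each $x\in V$ contribution $\sigma(x)$. Hence
$$H^*\le\log n-f\Gamma.$$

*The case $\beta=0$.* We have $\ln(n_pt^p)\le3\Delta^{1/3}\log\Delta$ and $\sigma_*/(6B)\ge\sqrt\Delta/\log\Delta$. The event of Lemma 6.2(2) therefore has probability at least $0.99$. When it occurs, every certificate $\chi$ on a copy of $V$ satisfies
$$\sum_{x\in V}y(x)c_\chi(x)=\sum_{\text{parts }T}|T|\sum_{x\in T}y(x)\le|V|.$$
By Jensen's inequality, $\log(yc_\chi)$ has average at most 0 on $V$. Lemma 6.2(1) then shows that $\log c_\chi$ has average at most $\Gamma-\log(B/e)$. Since $B\le\log\Delta$,
$$H^*\ge\log n-f\Gamma+f\log(B/e)\ge\log n-f\Gamma+\log B-2.$$

*Conclusion.* As $B\ge\lambda_p/256$, the two cases are separated by at least $\lambda_{p+1}-10$. An algorithm with smaller error would distinguish them with a difference in acceptance probability of at least $1/3-0.01$. The copying and the fixed prefix can be absorbed into its transitions, so Lemma 6.1 bounds this difference by $3\Delta^{-1/4}$. This is a contradiction. ∎

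**Corollary 6.1.** *For sufficiently large $n$ and $(2\log n)^3\le\Delta\le n$, the optimal error of $p$-pass semi-streaming algorithms lies between $\lambda_{p+1}-10$ and $\lambda_{p+1}+17$. For fixed $\varepsilon>0$, achieving error $\log e+\varepsilon$ takes $\log^*\Delta\pm O_\varepsilon(1)$ passes.*

*Proof.* Apply Theorem 6.1 with $s=n^2$. Its bound is nontrivial only for $p<\log^*\Delta$. In that case $\log m=O(\log^2n)$, so semi-streaming space is below $n^2$. Constant error thus requires $\lambda_{p+1}=O(1)$, that is, $p\ge\log^*\Delta-O(1)$. The upper bounds are Theorems 5.1 and 5.2. ∎

## 7 Other Means

For $q\ne0$, consider maximising the power mean $\mathsf M_q(\chi)=(\mathbb E\,c_\chi^{\,q})^{1/q}$. This is equivalent to minimising the Rényi entropy of order $1+q$. The case $q=-1$ is Set Cover, and the limit $q\to0$ is the problem studied above.

**Theorem 7.1.** *For every $q>0$, one pass of Emek-Rosén approximates $\mathsf M_q$ within a factor $16\cdot4^{1/q}$.*

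*Proof.* Let $\chi$ be the output, and let $F_r$ be the number of elements with $\ell\ge r$. By Lemma 4.1(1), these include at least half of the elements with $c_\psi\ge2^r$, for any certificate $\psi$. By Lemma 4.1(2), they hold at most $2^{2-r}F_r$ identifiers, so at least half of them have $c_\chi\ge2^{r-3}$. Therefore
$$\Pr[c_\chi\ge\tau/16]\ge\tfrac14\Pr[c_\psi\ge\tau]\qquad\text{for all }\tau>0.$$
Integrating against $q\tau^{q-1}\,d\tau$ proves the theorem. ∎

**Theorem 7.2.** *Fix $p\ge1$ and $0<\rho<1$, and let $\gamma=1+\rho^{-1}+\dots+\rho^{-p}$. The best $p$-pass semi-streaming approximation factor for $\mathsf M_{-\rho}$ is at most $2(\log\Delta+2)^{p/\rho}\Delta^{1/\gamma}$ and at least $\Omega(\Delta^{1/\gamma}/\log n)$.*

*Proof.* Define the *cost* of a certificate as $\sum_T|T|^{1-\rho}$, summed over its parts. Then $\mathsf M_{-\rho}=(n/\text{cost})^{1/\rho}$. Let $\Phi\ge n\Delta^{-\rho}$ be the minimum cost.

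*Upper bound.* Begin with the single class $\mathcal U$. In each pass, run cold-start Emek-Rosén on every class, store the identifiers, and split each class according to $\ell$. For each final class, use the pass that gave it the fewest distinct identifiers.

Consider a final class $V_p$ that uses $N$ identifiers. Let $\mathcal U=V_0\supseteq\dots\supseteq V_p$ be its ancestors, and let $r_k$ be the value of $\ell$ on $V_k$ in pass $k$. Summing over the parts $T$ of an optimal certificate, Lemma 4.1 gives
$$|V_k|\le\sum_T\min(|T|,2^{r_k})\le2^{\rho r_k}\Phi,\qquad N\le2^{1-r_k}|V_{k-1}|.$$
Put $v_k=|V_k|/\Phi$ and $\nu=N/(2\Phi)$. Then $v_k\le(v_{k-1}/\nu)^\rho$ and $v_0\le\Delta^\rho$. With $A=\rho+\dots+\rho^p$, iteration gives $v_p\nu^A\le\Delta^{\rho^{p+1}}$. Since $\nu\le v_p$ and $1+A=\rho^p\gamma\le1/(1-\rho)$,
$$v_p^{1-\rho}\nu^\rho\le(v_p\nu^A)^{1/(1+A)}\le\Delta^{\rho/\gamma}.$$
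By concavity, the class costs at most $|V_p|^{1-\rho}N^\rho\le2^\rho\Delta^{\rho/\gamma}\Phi$. There are at most $(\log\Delta+2)^p$ final classes, and merging parts with the same identifier cannot increase the cost.

*Lower bound.* Put $\gamma_k=\sum_{i=0}^k\rho^{-i}$. Use $\mathcal D_p(\mathcal U,w_0,\beta)$, preceded by all singletons, with
$$L_k=1,\qquad t=n^3,\qquad w_k=\lfloor\Delta^{\gamma_k/\gamma}\rfloor,\qquad n_k=\lfloor n(w_k/\Delta)^\rho\rfloor\ge w_k.$$
Let $X_0\subseteq\dots\subseteq X_p=\mathcal U$ be the chain of special subuniverses.

If $\beta=1$, the blocks along this chain cover $\mathcal U$ at cost at most $\sum_k2n_kw_k^{-\rho}=O(n\Delta^{-\rho})$.

If $\beta=0$, every set outside the decoys is a singleton or misses $X_0$. A set in a decoy of the stream on $X_k$ has size at most $w_{k-1}$. By Observation 6.1, its expected intersection with $X_0$ is at most $w_{k-1}n_0/n_k$. This is $O(1)$, because $\rho\gamma_k=\rho+\gamma_{k-1}$. There are $n^{O(1)}$ sets, so with probability $1-o(1)$ they all meet $X_0$ in $O(\log n)$ elements. Every certificate then costs at least
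$$\sum_T|T\cap X_0|^{1-\rho}=\Omega\big(n_0/\log^\rho n\big)=\Omega\big(n\Delta^{-\rho}(w_0/\log n)^\rho\big).$$

The optimal values of $\mathsf M_{-\rho}$ in the two cases thus differ by a factor $\Omega(w_0/\log n)$. Lemma 6.1 with $s=n^2$ completes the proof. ∎

## 8 Conclusions and Future Work

For $\Delta\ge(2\log n)^3$, we have determined the $p$-pass semi-streaming error of Minimum Entropy Set Cover up to an absolute additive constant. Each extra pass takes one more logarithm of the error. The entropy guarantee of Greedy is therefore within reach after very few passes, although its cover size is not.

Our results are theoretical, and the constants have not been optimised. The lower bound in particular is only of asymptotic interest, and it leaves open the range $\Delta<(2\log n)^3$. Since Banded Emek-Rosén needs only a small change to an existing implementation, it would also be worthwhile to test it on the data sets of [2], for both entropy and cover size.
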